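# Pruning Before Training Can Make Memorization Harmless: An Optimal Fan-In and a Hidden Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for random pruning at initialization connects good generalization with not memorizing noise, and its guarantee improves as more weights are removed, until the signal is cut off. We ask what pruning does when the signal is so weak that fitting the data requires memorization. For a randomly pruned two-layer linear network trained by gradient flow on $n\ll d$ samples, we determine the excess test error up to logarithmic factors, as a function of the pruning rate, the width, $n$ and $d$. The dense network performs at chance. A wide pruned network interpolates the same data and approaches the error of the best linear classifier once its fan-in falls below $\min\{n^{4/3},\sqrt{nd}\}$. A fan-in of $n$ is optimal. Further pruning can make the error rise and then fall again, although the network stays overparameterized and can represent the best classifier exactly. The peak is centered where the neurons still connected to the signal have $n$ weights in total.

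## 1 Introduction

Networks pruned before training can match their dense counterparts (Frankle and Carbin, 2019). At a fixed number of weights, wide networks with random masks can outperform narrow dense ones (Golubeva et al., 2021).

Yang et al. (2023) studied random pruning in a model with one sparse signal patch and one Gaussian noise patch. Their Bernoulli($p$) mask splits the $m$ neurons into those that keep the signal coordinate and those that lose it. Under *mild pruning*, $p\gtrsim(\log d)/m$, the network learns the signal without memorizing noise, and their test-loss bound improves as $p$ decreases. Under *over pruning*, the signal is disconnected, the network memorizes, and it does no better than guessing.

That theory takes the signal patch to be longer than the entire noise patch, so the dense network already generalizes. In the accompanying simulations, the signal is comparable to a single noise coordinate. This suggests the following question:

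> *If the signal is so weak that the network must memorize noise, is it still better to prune more, as long as the signal stays connected?*

We answer it for the binary data model of those simulations, with the same masks. Our network has a linear activation and a trained second layer, whereas the network in their theorems has a cubic activation and a fixed second layer. Our results therefore complement theirs. Writing $k\approx pd$ for the fan-in, we make the following contributions.

- **Harmless memorization.** We prove matching upper and lower bounds on the excess test error. When $mn\gg d$, it tends to zero for $d/m\ll k\ll\min\{n^{4/3},\sqrt{nd}\}$. Above this window the network performs at chance. The choice $k=n$ is optimal, whatever the width and dimension.

- **A hidden double descent.** The answer to the question is no. Inside the mild range, pruning further can raise the excess error by a power of $n$ and then lower it again. The peak is centered at $p^2md=n$, where the signal neurons together have $n$ weights. The whole network has $pmd\gg n$ weights there.

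- **Techniques.** We show that gradient flow reaches the global maximum margin for a norm determined by the mask, even when some neurons vanish in the limit. We then analyze this norm, whose groups are random and overlap. The lower bound that fixes the exponent $4/3$ comes from the spacing of order statistics across neurons.

### 1.1 Related Works

**Pruning and sparse training.** The closest work is Yang et al. (2023), whose improvement under mild pruning concerns an upper bound. Zhang et al. (2021) obtain sample-complexity gains from masks informed by a sparse teacher. Edelman et al. (2023) show that width and sparse initialization can replace samples in learning parities.

He et al. (2022) observed a sparse double descent experimentally, with a peak near the sparsity at which the network stops fitting the data. Chang et al. (2021) analyze double descent for models pruned after training. Our peak occurs far from the interpolation threshold of the network. Its two flanks have the familiar least-squares shape (Hastie et al., 2022), with a subnetwork supplying the parameter count.

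**Interpolation and implicit bias.** Benign overfitting in dense two-patch networks is established for signal strengths that grow with $d/n$ (Cao et al., 2022; Kou et al., 2023). For sparse targets with noisy labels, maximum $\ell_1$-margin classifiers converge only logarithmically (Stojanovic et al., 2022).

Donhauser et al. (2022) showed that norms between $\ell_1$ and $\ell_2$ give polynomial rates. Their explicitly chosen norms can give faster rates than ours, and we borrow their use of Gaussian comparison to localize the interpolator. They also prove an $n/d$ lower bound for all interpolating classifiers. Koehler et al. (2021) give upper bounds for general norms in regression. Chinot et al. (2022) bound the error of group-lasso interpolation with disjoint groups at the order of the noise level. We know of no earlier matching rates for the norm induced by a random mask.

That norm is the latent group lasso of Jacob et al. (2009); see Dai et al. (2021) for such norms as representation costs. Vardi et al. (2022) show that sparse linear networks can fail to maximize the margin, and that they succeed if no neuron vanishes in the limit. We remove this assumption for generic data and unbalanced initialization, by comparing growth rates in the spirit of Chizat and Bach (2020).

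## 2 Preliminaries and Problem Formulation

**Notations.** Let $\ell=\log d$, let $\|\cdot\|$ be the Euclidean norm, and let $\Phi=1-\bar\Phi$ be the standard normal distribution function. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. Positive constants $c,C$ depend only on $\mu,\alpha,A$ below and may change between lines. The symbol $\asymp$ hides such constants, and $\widetilde O,\widetilde\Theta$ also hide fixed powers of $\ell$. Between fixed powers of $n$, the symbol $\ll$ means a strictly smaller exponent.

### 2.1 Settings

**Definition 2.1 (Data distribution).** Draw $y^\circ$ uniformly from $\{\pm1\}$ and, independently, $\xi\sim\mathcal N(0,I_d)$. The patches $x_1,x_2$ are $y^\circ\mu e_1$ and $\xi$ in random order. The label $y$ is $y^\circ$, flipped independently with probability $\alpha$.

**Network and random pruning.** Neuron $r\in[m]$ keeps each input coordinate independently with probability $p$. Call the retained set $S_r$. The output is

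$$\sum_{r=1}^m a_r\big(\langle w_r,x_1\rangle+\langle w_r,x_2\rangle\big)=\langle\beta,x_1+x_2\rangle,\qquad \beta=\sum_r a_rw_r,$$

where $w_r$ is supported on $S_r$. Define

$$k=p(d-1),\qquad \mathcal S_{\rm signal}=\{r:1\in S_r\},\qquad m_s=|\mathcal S_{\rm signal}|.$$

**Training and test error.** Given $n$ independent samples, let $Z\in\mathbb R^{n\times d}$ have rows $z_i=y_i(x_{i,1}+x_{i,2})$. All unpruned parameters $\theta=(a_r,w_r)_r$ follow gradient flow on the cross-entropy loss

$$L_S=\frac1n\sum_i\log\big(1+e^{-\langle\beta,z_i\rangle}\big).$$

The test error of $\beta\ne0$ is

$$\operatorname{Err}(\beta)=\alpha+(1-2\alpha)\,\Phi(-\mu\beta_1/\|\beta\|).\tag{1}$$

Its minimum $\operatorname{Err}^*=\operatorname{Err}(e_1)$ is the Bayes error for the pooled input $x_1+x_2$. Since $\operatorname{Err}^*>0$, the signal alone cannot fit a large training set. If $m_s=0$, then $\beta_1=0$ and the error is $1/2$.

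**Condition 2.2.**

1. $\mu>0$ and $\alpha\in[0,1/2)$ are constants, and $d$ is sufficiently large.
2. $\ell^{40}\le n\le d/\ell^{40}$, and $m\le d^A$ for a constant $A$.
3. $k\ge\ell^{40}$ and $pm\ge1$.
4. At initialization, $|a_r|>\|w_r\|$ for every $r$.

Item 3 permits the dense case $p=1$. Item 4 holds, for example, with unit output weights and a small first layer. We have not optimized the powers of $\ell$.

## 3 Test Error under Mild Pruning

### 3.1 Main result

**Theorem 3.1.** Assume Condition 2.2, and condition on any nonempty $\mathcal S_{\rm signal}$. Let

$$\mathcal R=\Big(1+\frac kn\Big)^2\left(\frac1{\sqrt k}+\frac nd+\min\Big\{\frac{km_s}{n},\ \Big(\frac{k}{nm_s}\Big)^{1/3},\ \frac{n}{km_s}\Big\}\right).$$

With probability $1-O(1/d)$, the following hold.

1. The training loss tends to zero, and $\beta/\|\beta\|$ converges to a limit $\hat\beta$.
2. $\operatorname{Err}(\hat\beta)-\operatorname{Err}^*=\widetilde\Theta(\min\{1,\mathcal R\})$.
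3. $|\operatorname{Err}(\hat\beta)-1/2|\le\widetilde O(\mathcal R^{-1/2})+O(\ell^{-2})$.

In the mild range $pm\ge C\ell$, Chernoff's bound gives $m_s\asymp km/d$ with probability $1-O(1/d)$. Then

$$\mathcal R\asymp\begin{cases}\dfrac{k^{3/2}}{n^2}+\dfrac{k^2}{nd}+\dfrac d{mn},&k\ge n,\\[3mm] \dfrac1{\sqrt k}+\dfrac nd+\min\Big\{\dfrac{k^2m}{nd},\Big(\dfrac d{mn}\Big)^{1/3},\dfrac{nd}{k^2m}\Big\},&k\le n.\end{cases}\tag{2}$$

**Corollary 3.2.** Let $d,m,k$ grow as fixed positive powers of $n$, with $d\gg n$ and $k\gg d/m$. The following hold with probability tending to one.

1. If $k\gg\min\{n^{4/3},\sqrt{nd}\}$, the test error tends to $1/2$. This includes dense networks.
2. If $k\ll\min\{n^{4/3},\sqrt{nd}\}$ and $mn\gg d$, the test error tends to $\operatorname{Err}^*$.
3. If $mn\gg d$, then $k=n$ minimizes the excess error over this range, up to logarithmic factors. The minimum is
$$\widetilde\Theta\Big(\frac1{\sqrt n}+\frac nd+\frac d{mn}\Big).$$

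*Proof.* Items 1 and 2 follow from Theorem 3.1 and (2). For item 3, the first line of (2) increases with $k$. For $d/m\le k\le n$, we have $k^{-1/2}\ge n^{-1/2}$, and each entry of the minimum in the second line is at least $d/(mn)$. ∎

### 3.2 Proof Outline

This subsection gives the intuition. The proof is in Appendix B.

**The limit of training.** Define

$$\Omega(\beta)=\min\Big\{\sum_r\|u_r\|:\ \sum_ru_r=\beta,\ \operatorname{supp}u_r\subseteq S_r\Big\},$$

with $\min\emptyset=\infty$. Gradient flow converges in direction to a solution of

$$\min\Omega(\beta)\quad\text{subject to}\quad Z\beta\ge\mathbf 1.\tag{3}$$

Write $\beta=(b,v)$, where $b=\beta_1$, and put $\delta=\|v\|$. By (1), it suffices to estimate $\delta/b$. We find $b\approx n/(n+k)$, which gives the first factor of $\mathcal R$.

**Which neurons memorize.** Fitting what the signal leaves unexplained requires noise weights of total norm $F\asymp\sqrt{n/k}$. If the signal neurons carry an amount $s$ of this, the cost is

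$$\sqrt{b^2+s^2}+(F-s).$$

Memorization is thus cheaper in the signal neurons. However, there are only $m_s$ of them, so $\delta^2\ge s^2/m_s$. A larger $\delta$ perturbs the training margins and adds a cost of order $F\delta^2$. Balancing the two effects in the cases $s\lesssim b$, $b\lesssim s\lesssim F$ and $s\approx F$ gives the three entries of the minimum in $\mathcal R$.

**Competition among neurons.** Neurons differ in their ability to fit the residual by a relative amount of about $k^{-1/2}$. Concentrating on the best ones pays off until $\delta^2\approx k^{-1/2}$, however wide the network is. For $k\ge n$, this exceeds $b^2\approx n^2/k^2$ when $k\ge n^{4/3}$.

## 4 Double Descent and the Role of Width

**Corollary 4.1.** Let $d,m$ be fixed powers of $n$ with $d\ge n^{5/4}$ and $n^{1/4}\ll d/m\ll n$. With probability tending to one, the excess error at $k_\star=\sqrt{nd/m}$ is $\widetilde\Theta((d/(mn))^{1/3})$. It is smaller by a power of $n$ both at $k=n\gg k_\star$ and at some $k$ with $d/m\ll k\ll k_\star$.

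*Proof.* The minimum in (2) equals $(d/(mn))^{1/3}$ between $k_-=(d/m)^{2/3}n^{1/3}$ and $k_+=(d/m)^{1/3}n^{2/3}$. Moreover, $d/m\ll k_-\ll k_\star\ll k_+\ll n$. The hypotheses give $k_-^{-1/2}\ll(d/(mn))^{1/3}$ and $n/d\ll(d/(mn))^{1/3}$. Evaluate (2) at $n$, at $k_\star$, and at $k_-n^{-\eta}$ for a small fixed $\eta>0$. ∎

For example, take $d=n^2$, $m=n^{4/3}$ and $k\asymp n^x$. Pruning increases down the table.

| Exponent $x$ | Excess error, up to logarithms | Behavior |
|---|---|---|
| $4/3<x\le2$ | constant | chance |
| $10/9\le x<4/3$ | $n^{3x/2-2}$ | first descent |
| $1\le x\le10/9$ | $n^{-1/3}$ | optimum |
| $8/9\le x\le1$ | $n^{5/3-2x}$ | ascent |
| $7/9\le x\le8/9$ | $n^{-1/9}$ | peak |
| $2/3<x\le7/9$ | $n^{2x-5/3}$ | second descent |
| $0<x<2/3$ | constant | signal disconnected |

In every row except the last, a single neuron can represent the optimal classifier $e_1$. Yang et al. (2023) suggested that pruning can hurt through its effect on training, apart from any loss of expressiveness. The ascent is a proved instance of this.

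The width requirement is not specific to Bernoulli masks.

**Proposition 4.2.** Place the signal at a uniformly random coordinate $J\in[d]$. For any mask independent of $J$ and the data,

$$\mathbb E\sup_\beta\frac{\beta_J^2}{\|\beta\|^2}\le C\frac{mn}{d}+Ce^{-cn}.$$

The supremum is over solutions of (3), and is zero if there are none. Thus, when $mn=o(d)$ and $n\to\infty$, these solutions perform at chance for every such mask.

The proof is in Appendix C.

## 5 Discussion and Future Direction

When memorization is unavoidable, a random mask can move the trained classifier from chance to optimal. The error need not be monotone in the pruning rate, and it depends on the number of weights in the neurons that retain the signal.

Our results concern the infinite-time limit of gradient flow, a linear activation and a one-sparse signal. It remains open whether the exponent $4/3$ and the peak persist for ReLU networks. With several signal coordinates, neurons split into more than two groups, and it would be interesting to know whether each group produces its own peak.

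## Appendix A. Preliminary for Analysis

Besides standard concentration inequalities, we use three published results.

**Fact A.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020, Theorems 3.1 and 4.1). Suppose the network output is a homogeneous polynomial in $\theta$, and gradient flow reaches $L_S<(\log2)/n$. Then $\|\theta\|\to\infty$, and $\theta/\|\theta\|$ converges to a point with positive margin. The angle between $\theta$ and $-\nabla L_S$ tends to zero.

**Fact A.2** (Convex Gaussian min-max theorem; Thrampoulidis et al., 2015). Let $G,g,h$ have independent standard Gaussian entries. For compact sets $K,K'$ and continuous $\psi$, put

$$V_1=\min_{(b,v)\in K}\max_{\lambda\in K'}\ \psi(b,v,\lambda)-\lambda^\top Gv,$$

$$V_2=\min_{(b,v)\in K}\max_{\lambda\in K'}\ \psi(b,v,\lambda)+\|v\|\langle g,\lambda\rangle-\|\lambda\|\langle h,v\rangle .$$

Then $\mathbb P(V_1<x)\le2\mathbb P(V_2\le x)$ for all $x$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(V_1>x)\le2\mathbb P(V_2\ge x)$.

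The usual statement has no scalar $b$. To include it, add a Gaussian column, apply the usual statement to the vector $(\eta b,v)$, and let $\eta\to0$.

**Fact A.3** (Feller, 1943). Let $X_j$ be independent and centered, with total variance one and $|X_j|\le\eta$. If $x\ge0$ and $(1+x^3)\eta$ is at most a small absolute constant, then

$$\mathbb P\Big(\sum_jX_j\ge x\Big)=\bar\Phi(x)\big(1+O((1+x^3)\eta)\big).$$

## Appendix B. Proof of Theorem 3.1

### B.1 The Limit of Gradient Flow

**Lemma B.1.** For any mask, the following holds for almost every $Z$. If (3) has finite value and $|a_r|>\|w_r\|$ initially for all $r$, then $L_S\to0$ and $\beta$ converges in direction to a solution of (3).

*Proof.* Put $q_i=(1+e^{\langle\beta,z_i\rangle})^{-1}$, $\lambda=q/\sum_iq_i$ and $u=Z^\top\lambda$. Let primes denote derivatives in the rescaled time $\int n^{-1}\sum_iq_i\,dt$. Then

$$a_r'=\langle w_r,u\rangle,\qquad w_r'=a_ru_{S_r}.$$

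Hence $a_r^2-\|w_r\|^2$ is a positive constant, so $|a_r|$ is bounded away from zero and exceeds $\|w_r\|$. Every feasible $\beta^\circ$ with finite $\Omega(\beta^\circ)$ satisfies

$$1\le\langle u,\beta^\circ\rangle\le\Omega(\beta^\circ)\max_r\|u_{S_r}\|.\tag{4}$$

Also $\sum_iq_i\ge1-e^{-L_S}$. Thus $-dL_S/dt=\|\nabla L_S\|^2$ is at least a fixed positive multiple of $(1-e^{-L_S})^2$, and $L_S\to0$.

Let $\bar\theta$ be the limiting unit vector in Fact A.1, and let $\bar\beta=\sum_r\bar a_r\bar w_r$. Put $\gamma=\min_i\langle\bar\beta,z_i\rangle>0$, and let $I$ be the set of minimizing indices.

*The vector $u$ converges.* Any limit point $\bar\lambda$ of $\lambda$ is supported on $I$. Put $\bar u=Z^\top\bar\lambda$. Along the corresponding subsequence, $\theta'/\|\theta\|$ tends to $(\langle\bar w_r,\bar u\rangle,\bar a_r\bar u_{S_r})_r$. Its inner product with $\bar\theta$ is $2\langle\bar\beta,\bar u\rangle=2\gamma$, so by alignment it equals $2\gamma\bar\theta$. This determines $\bar u$ on $U=\bigcup_{\bar a_r\ne0}S_r$.

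Almost surely, for all index sets $I$ and $U$, the system $Z_{I,U}x=\mathbf1$ is solvable only when $Z_{I,U}$ has independent rows. Our system is solved by $\bar\beta/\gamma$. Hence $\bar\lambda$ is unique, $u\to\bar u$, and $(\log\|\theta\|)'\to2\gamma$. Since $\|\theta\|\to\infty$, rescaled time tends to infinity.

*Every neuron satisfies $\|\bar u_{S_r}\|\le2\gamma$.* Suppose $\kappa=\|\bar u_{S_r}\|>0$, and put $x=\langle w_r,\bar u\rangle/(\kappa a_r)\in(-1,1)$. Then

$$x'=\kappa(1-x^2)+o(1),\qquad(\log|a_r|)'=\kappa x+o(1).$$

Since $|a_r|$ is bounded below, $x>-1/2$ at arbitrarily late times. The first equation then forces $x\to1$, so $(\log|a_r|)'\to\kappa$. As $|a_r|\le\|\theta\|$, we get $\kappa\le2\gamma$.

By (4), every feasible $\beta^\circ$ has $\Omega(\beta^\circ)\ge1/(2\gamma)$. The feasible point $\bar\beta/\gamma$ attains this value, because $\Omega(\bar\beta)\le\sum_r|\bar a_r|\|\bar w_r\|\le1/2$. ∎

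### B.2 Properties of the Data and the Mask

Write $Z=[\zeta\ \ G]$. The matrix $G$ is standard Gaussian and independent of the first column $\zeta$, whose entries have mean $(1-2\alpha)\mu>0$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^{d-1}$ be further independent standard Gaussian vectors. Define

$$f_g(b,\delta)=\|(\mathbf1-b\zeta+\delta g)_+\|,\qquad f(b)=f_g(b,0),\qquad F(b)=f(b)/\sqrt k,$$

and the scales

$$\rho=\sqrt{\frac nk},\quad b_0=\frac n{n+k},\quad \varepsilon=\ell\Big(\frac1{\sqrt k}+\frac nd+\frac1n\Big),\quad \omega=\min\Big\{\frac1{\sqrt k},\frac nk\Big\},\quad N=\frac{\ell^4\rho^2}{\omega}.$$

Note that $\varepsilon\le3\ell^{-19}$ and $N\ge\ell^4$.

Let $T_r=S_r\setminus\{1\}$, $H_r=\|h_{T_r}\|$, $P_0=[m]$ and $P_1=\mathcal S_{\rm signal}$. For a nonempty set $Q$ of neurons, put

$$\bar h_Q=\frac1{|Q|}\sum_{r\in Q}\frac{h_{T_r}}{H_r}.$$

Then $\langle h,\bar h_Q\rangle$ is the average of $H_r$ over $Q$. For $Q_i\subseteq P_i$ and $s_i\ge0$, the triangle inequality gives

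$$\Omega\big(b,\ s_1\bar h_{Q_1}+s_0\bar h_{Q_0}\big)\le\sqrt{b^2+s_1^2}+s_0.\tag{5}$$

**Lemma B.2.** With probability $1-O(1/d)$, the following hold.

**(a)** For all $b$ and all $\delta\ge0$, we have $f_g(b,\delta)^2\ge cn(1+b^2+\delta^2)$. The average $\bar\zeta$ of the $\zeta_i$ lies in $[c,C]$, and
$$\rho(1-\bar\zeta b)\le F(b)\le\rho(1-\bar\zeta b+Cb^2).$$

**(b)** For any constant $B$ and all $|b|,\delta\le B$, we have $F(b)\asymp\rho$ and
$$c\delta^2-C\delta\sqrt{\ell/n}\le \frac{f_g(b,\delta)}{f(b)}-1\le C\delta^2+C\delta\sqrt{\ell/n}.$$
Here the constants may depend on $B$.

**(c)** $\|h\|^2\le2d$, and $|H_r-\sqrt k|\le C\sqrt\ell$ for all $r$. For $P\in\{P_0,P_1\}$, we have $\|\bar h_P\|^2\le C(p+\ell/|P|)$.

**(d)** Suppose $pN\le1$, $P\in\{P_0,P_1\}$ and $|P|\ge10N$. There is a number $t_P\ge\sqrt k$, not depending on $h$, such that at most $4N$ neurons in $P$ have $H_r>t_P$. There is also a nonempty $Q\subseteq P$ with
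$$\min_{r\in Q}H_r\ge t_P+c/\sqrt\ell,\qquad\|\bar h_Q\|^2\le C\ell/N.$$

*Proof.* **(a), (b).** Except with probability $Ce^{-cn}$, we have $\bar\zeta\asymp1$ and $\|\zeta\|^2+\|g\|^2\le Cn$, and each of the sets $\{i:\zeta_i\ge1,g_i\ge1\}$ and $\{i:\zeta_i\le-1,g_i\ge1\}$ has at least $cn$ elements. Summing over the set on which $b\zeta_i\le0$ proves the first bound in (a). The bounds on $F$ follow from $\sqrt n(1-\bar\zeta b)\le f(b)\le\|\mathbf1-b\zeta\|$.

As $b$ varies, there are $O(n)$ sets $I=\{i:b\zeta_i<1\}$. Conditionally on $\zeta$, a union bound gives $|\sum_Ig_i|+|\sum_I\zeta_ig_i|\le C\sqrt{n\ell}$ for all of them. Now sum the inequality

$$y^2\,\mathbb I(x,y\ge0)\le(x+y)_+^2-x_+^2-2x_+y\le y^2$$

with $x=1-b\zeta_i$ and $y=\delta g_i$. Dividing by $f(b)(f(b)+f_g(b,\delta))\asymp n$ gives (b).

**(c).** The variable $H_r^2$ is a sum of $d-1$ independent terms with $j$-th moments at most $p2^jj!$. Bernstein's inequality gives $|H_r^2-k|\le C\sqrt{k\ell}$ for all $r$, and likewise $\|h\|^2\le2d$. Coordinatewise Cauchy–Schwarz gives

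$$\|\bar h_Q\|^2\le\frac{\max_j|\{r\in Q:j\in T_r\}|}{|Q|}.\tag{6}$$

The sets $T_r$ are independent of $P_1$. For $Q=P$, Chernoff's bound therefore makes the numerator at most $C(p|P|+\ell)$.

**(d).** Condition on an $h$ with

$$\|h\|_\infty^2\le C\ell,\qquad\big|\|h\|^2-(d-1)\big|\le C\sqrt{d\ell},\qquad\big|\|h\|_4^4-3(d-1)\big|\le d^{3/4}.$$

These hold with probability $1-O(1/d)$, the last by a fourth-moment bound. The $H_r^2$ are now i.i.d. sums of independent terms bounded by $C\ell$. Since $p\le\ell^{-4}$, their mean is $k+O(\sqrt k\,\ell^{-3/2})$ and their variance is $3k(1+O(\ell^{-4}))$.

Apply Fact A.3 and the bound $|(\log\bar\Phi)'(x)|\le1+x$. Uniformly for $1\le x\le C\sqrt\ell$,

$$\mathbb P\big(H_r^2\ge k+x\sqrt{3k}\mid h\big)=(1+o(1))\bar\Phi(x).\tag{7}$$

Define $x_P\in[1.2,C\sqrt\ell]$ by $|P|\bar\Phi(x_P)=N$, and set

$$t_P^2=k+x_P\sqrt{3k},\qquad t_+^2=t_P^2+\sqrt{3k/\ell},\qquad Q=\{r\in P:H_r\ge t_+\}.$$

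Then $t_+\ge t_P+c/\sqrt\ell$. By (7), each $r\in P$ belongs to $Q$ with probability $\asymp N/|P|$. Chernoff's bound gives $|Q|\ge cN$ and the asserted count of $4N$. For each coordinate $j$, (7) also gives

$$\mathbb P(r\in Q,\ j\in T_r\mid h)\le p\,\mathbb P(H_r^2\ge t_+^2-C\ell\mid h)\le CpN/|P|.$$

Each count in (6) is therefore binomial with mean $O(1)$. All of them are at most $C\ell$ with probability $1-O(1/d)$. ∎

### B.3 Reduction to an Auxiliary Problem

Fix $\zeta$ and the mask. Let $\mathcal E$ be the set of pairs $(g,h)$ satisfying (a)–(d), and let $\pi$ be the probability of its complement. Then $\mathbb E\pi=O(1/d)$, and we may assume that $\mathcal E$ is nonempty. Define

$$\mathcal F(g,h)=\{(b,v):f_g(b,\|v\|)\le\langle h,v\rangle\},\qquad\Lambda=\sup_{(g,h)\in\mathcal E}\ \min_{\beta\in\mathcal F(g,h)}\Omega(\beta).$$

Lemma B.4 below shows that $\Lambda$ is finite. Call $\beta$ a *candidate* if $\Omega(\beta)\le\Lambda$ and $\beta\in\mathcal F(g,h)$ for some $(g,h)\in\mathcal E$.

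**Lemma B.3.** With probability at least $1-4\pi$ over $G$, problem (3) has finite value and all its solutions lie in the closure of the set of candidates.

*Proof.* Apply Fact A.2 with $K'=\{\lambda\ge0:\|\lambda\|\le1\}$ and $\psi=\langle\lambda,\mathbf1-b\zeta\rangle$, letting $x\downarrow0$. Here

$$V_1=\min_K\|(\mathbf1-Z\beta)_+\|,\qquad V_2=\min_K\big(f_g(b,\|v\|)-\langle h,v\rangle\big)_+.$$

The second identity holds on $\mathcal E$, because $f_g>0$ there.

For the compact convex set $K=\{\Omega\le\Lambda\}$, we have $V_2=0$ on $\mathcal E$. So (3) has value at most $\Lambda$, except with probability $2\pi$.

Next let $K$ consist of the points of $\{\Omega\le\Lambda\}$ at distance at least $1/j$ from every candidate. Now $V_2>0$ on $\mathcal E$. So $K$ contains no feasible point of (3), except with probability $2\pi$. These sets increase with $j$, and letting $j\to\infty$ completes the proof. ∎

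The remaining estimates on candidates are deterministic.

### B.4 Bounds on the Optimal Norm

For $s\ge0$ put $D_b(s)=\sqrt{b^2+s^2}-s$. This function is nonnegative, convex, nonincreasing and 1-Lipschitz. For $s>0$, we have $|D_b'(s)|\ge b^2/(2(b^2+s^2))$, and

$$D_b(s)\le\frac{b^2}{2s},\qquad D_b(s/2)-D_b(s)\ge\frac18\min\Big\{s,\frac{b^2}s\Big\}.\tag{8}$$

**Lemma B.4.** Fix a constant $B\ge1$. If $|b|\le B$, $0\le s\le F(b)$ and $\ell s^2/m_s\le c$, then

$$\Lambda\le F(b)+D_b(s)+C\rho\big(\varepsilon+\ell s^2/m_s\big).\tag{9}$$

In particular, $\Lambda\le\rho(1+C\varepsilon)\le2\rho$.

*Proof.* For $(g,h)\in\mathcal E$ and $\eta\in[0,1]$, take

$$v=(1+\eta)\big(s\bar h_{P_1}+(F(b)-s)\bar h_{P_0}\big).$$

Use (c), together with $1/m\le p$ and $\rho^2p=n/(d-1)$. This gives

$$\|v\|^2\le C(\varepsilon+\ell s^2/m_s)\le1,\qquad\langle h,v\rangle\ge(1+\eta)(1-C\varepsilon)f(b).$$

By (b), $f_g(b,\|v\|)\le f(b)(1+C\|v\|^2+C\varepsilon)$. Hence $(b,v)\in\mathcal F(g,h)$ when $\eta$ is a sufficiently large constant multiple of $\varepsilon+\ell s^2/m_s$. This $\eta$ is at most one if $c$ is small. Now (5) gives (9). The last claim is the case $b=s=0$. ∎

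From now on, let $\beta=(b,v)$ be a candidate with witness $(g,h)$, and put $\delta=\|v\|$.

Choose an optimal decomposition $\beta=\sum_r(b_r,v_r)$ in which no coordinate takes opposite signs in two summands. Such a decomposition exists, because cancelling opposite entries increases no norm. Then $\sum_r\|v_r\|^2\le\delta^2$. With $s_1=\sum_{r\in P_1}\|v_r\|$ and $s_0=\sum_{r\notin P_1}\|v_r\|$, we have

$$\Lambda\ge\sqrt{b^2+s_1^2}+s_0,\qquad s_i^2\le|P_i|\delta^2,\qquad f_g(b,\delta)\le\langle h,v\rangle\le(\sqrt k+C\sqrt\ell)(s_0+s_1).\tag{10}$$

Since $\Lambda\le2\rho$, this gives $f_g(b,\delta)\le4\sqrt n$. By (a), $|b|,\delta\le B$ for a constant $B\ge1$, which we now fix. By (b) and (10),

$$s_0+s_1\ge F(b)(1+c\delta^2-C\varepsilon).\tag{11}$$

**Lemma B.5.** Every candidate satisfies

$$\Lambda\ge F(b)+D_b\big(\min\{\delta\sqrt{m_s},F(b)\}\big)+c\rho\delta^2-C\rho\varepsilon.\tag{12}$$

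*Proof.* Let $\varphi(x)=x+D_b(\min\{\delta\sqrt{m_s},x\})$. By (10) and the monotonicity of $D_b$,

$$\Lambda\ge s_0+s_1+D_b(s_1)\ge\varphi(s_0+s_1).$$

The slope of $\varphi$ is either $1$ or $x/\sqrt{b^2+x^2}$. Since $|b|\le2\rho$, the slope lies in $[c,1]$ for $x\ge F(b)/2$. Apply (11). ∎

### B.5 The Signal and Noise Components

**Lemma B.6 (Signal).** Every candidate satisfies $b^2\le Cb_0(b_0+\varepsilon)$. If $\varepsilon\le b_0/\ell^2$, then $cb_0/\ell\le b\le Cb_0$.

*Proof.* By (10), $\Lambda^2\ge b^2+(s_0+s_1)^2$. Lemma B.4 and (11) then give $b^2+F(b)^2\le\rho^2(1+C\varepsilon)$. By (a), $b^2\le C\rho^2(|b|+\varepsilon)$, and hence $b^2\le C\rho^2(\rho^2+\varepsilon)$. This proves the first claim when $\rho\le1$, since then $b_0\asymp\rho^2$. When $\rho>1$, use $b_0\ge1/2$ and $|b|\le B$.

For the lower bound, take $b'=\eta b_0/\ell$ and $s'=b'/(\bar\zeta\rho)$, with $\eta$ a small constant. Since $b_0\le\rho^2$, we have $s'\le F(b')$ and $\ell s'^2/m_s\le C\eta b'$. By (8), $D_{b'}(s')\le\rho\bar\zeta b'/2$. Thus (9) and (a) give

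$$\Lambda\le\rho(1-\bar\zeta b'/4+C\varepsilon).$$

On the other hand, (12) and (a) give $\Lambda\ge\rho(1-\bar\zeta b-C\varepsilon)$. Hence $b\ge b'/4-C\varepsilon\ge b'/8$. ∎

**Lemma B.7 (Competition among neurons).** Every candidate satisfies $\delta^2\ge cn/d$ and $\delta^2\ge\ell^{-10}\omega$.

*Proof.* The first bound follows from $c\sqrt n\le f_g(b,\delta)\le\|h\|\delta$. It implies $\rho^2p\le C\delta^2$.

Suppose that $\delta^2<\ell^{-10}\omega$. Then $N\delta^2\le\ell^{-6}\rho^2$, and so $pN\le1$. We construct a uniformly cheaper point for every pair in $\mathcal E$, which will contradict the definition of $\Lambda$.

Call $i\in\{0,1\}$ *heavy* if $s_i\ge\rho/\ell^2$, and *light* otherwise. By (10) and (11), the heavy $s_i$ have sum between $c\rho$ and $2\rho$. For heavy $i$, we have $|P_i|\ge s_i^2/\delta^2\ge\ell^2N$, so (d) applies. Put $t_i=t_{P_i}$ for heavy $i$, and $t_i=\sqrt k$ for light $i$.

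Consider the contribution to $\sum_rH_r\|v_r\|$ from the neurons counted in $s_i$. For heavy $i$, it is at most $t_is_i+C\sqrt{\ell N}\,\delta$, by (c), (d) and Cauchy–Schwarz. For light $i$, it is at most $t_is_i+C\sqrt\ell\,s_i$. Therefore

$$\langle h,v\rangle\le t_0s_0+t_1s_1+C\rho\ell^{-3/2}.\tag{13}$$

Now take any $(g',h')\in\mathcal E$. For heavy $i$, let $Q_i$ be the set given by (d) for $h'$. For light $i$, let $Q_i=P_i$. Put $v'=s_0\bar h'_{Q_0}+s_1\bar h'_{Q_1}$. Then

$$\langle h',v'\rangle\ge t_0s_0+t_1s_1+c\rho\ell^{-1/2},\qquad\|v'\|^2\le C\big(\rho^2\ell/N+\ell\delta^2\big)\le C\ell^{-3}\omega.\tag{14}$$

For $x^2\le C\ell^{-3}\omega$, part (b) shows that both $f_g(b,x)$ and $f_{g'}(b,x)$ differ from $f(b)$ by at most

$$C\big(\sqrt n\,\omega\ell^{-3}+\sqrt\omega\,\ell^{-1}\big)\le C\rho/\ell.$$

Combining this with (13), (14) and $f_g(b,\delta)\le\langle h,v\rangle$ gives

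$$\langle h',v'\rangle\ge f(b)+c\rho\ell^{-1/2}.$$

Let $\kappa=1/(\ell\sqrt k)$. Since $\kappa f(b)\le C\rho/\ell$, the point $(b,(1-\kappa)v')$ belongs to $\mathcal F(g',h')$. Apply (5) and take the supremum over $(g',h')$:

$$\Lambda\le\sqrt{b^2+(1-\kappa)^2s_1^2}+(1-\kappa)s_0<\sqrt{b^2+s_1^2}+s_0.$$

This contradicts (10). ∎

**Lemma B.8 (The peak).** For a candidate with $b\ne0$, define $\tau_b>0$ by

$$\tau_b^2=\min\Big\{\frac{m_s}{\rho^2},\ \Big(\frac{b^4}{\rho^2m_s}\Big)^{1/3},\ \frac{\rho^2}{m_s}\Big\}.$$

Then $\delta^2\le C(\varepsilon+\ell\tau_b^2)$ and $\tau_b^2\le C(\ell^2\delta^2+\ell\varepsilon)$.

*Proof.* Write $F=F(b)$ and $s=\delta\sqrt{m_s}$. Let $\eta$ be a small constant. Comparing (9) and (12) at the same $b$, every $s'$ allowed in Lemma B.4 satisfies

$$D_b(\min\{s,F\})+c\rho\delta^2\le D_b(s')+C\rho(\varepsilon+\ell s'^2/m_s).\tag{15}$$

For the first claim, take $s'=\min\{\eta s/\sqrt\ell,F\}$, so that $\ell s'^2/m_s\le\eta^2\delta^2$. Either $\delta^2\le C\varepsilon$, or (15) gives

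$$0<c\rho\delta^2\le D_b(s')-D_b(\min\{s,F\}).$$

In the latter case we draw three conclusions.

- The difference is positive, so $s'=\eta s/\sqrt\ell<F$. Hence $\delta^2\le C\ell\rho^2/m_s$.
- The difference is at most $s$. Hence $\delta^2\le Cm_s/\rho^2$.
- The difference is at most $b^2/(2s')$. Hence $\delta^6\le C\ell b^4/(\rho^2m_s)$.

Together they give $\delta^2\le C\ell\tau_b^2$.

For the second claim, take $s'=\eta\tau_b\sqrt{m_s}/\ell$. This choice is allowed because $\tau_b\le1$ and $\tau_b\sqrt{m_s}\le\rho$. If $s\ge s'/2$, then $\tau_b\le C\ell\delta$. Otherwise, the definition of $\tau_b$, (8) and (15) give

$$\frac{\eta\rho\tau_b^2}{8\ell}\le\frac18\min\Big\{s',\frac{b^2}{s'}\Big\}\le C\rho\Big(\varepsilon+\frac{\eta^2\tau_b^2}{\ell}\Big).$$

For small $\eta$, this yields $\tau_b^2\le C\ell\varepsilon$. ∎

### B.6 Generalization Analysis

Average Lemma B.3 over $\zeta$ and the mask, and apply Lemma B.1. With probability $1-O(1/d)$, item 1 of the theorem holds, and $\hat\beta$ is a positive multiple of a limit of candidates. The bounds of Lemmas B.6–B.8 pass to such limits. By (1),

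$$|\operatorname{Err}-1/2|\le C|b|/\delta,\qquad\text{and for }b>0,\qquad\operatorname{Err}-\operatorname{Err}^*\asymp\min\{1,\delta^2/b^2\}.\tag{16}$$

**Case 1: $\varepsilon\le b_0/\ell^2$.** Here $1/n\le\varepsilon\le n/k$, so $k\le n^2$ and $\omega=k^{-1/2}\ge1/n$. Lemma B.6 gives $b=\widetilde\Theta(b_0)$. Lemmas B.7 and B.8 then give

$$\delta^2=\widetilde\Theta\big(k^{-1/2}+n/d+\tau_{b_0}^2\big).$$

The minimum in the definition of $\mathcal R$ is $\tau_1^2$, and $\tau_{b_0}\asymp\tau_1$. Indeed, $b_0\asymp1$ when $\rho\ge1$, while both squares are of order $\rho^2/m_s$ when $\rho<1$. Since $1/b_0=1+k/n$, we conclude that $\delta^2/b^2=\widetilde\Theta(\mathcal R)$. Items 2 and 3 follow from (16).

**Case 2: $\varepsilon>b_0/\ell^2$.** Here $b_0\le3\ell^{-17}$. Lemmas B.6 and B.7 give

$$\frac{b^2}{\delta^2}\le C\ell^{13}\,b_0\,\frac{k^{-1/2}+n/d+1/n}{\omega+n/d}\le C\ell^{13}\Big(b_0+\frac1n\Big)\le C\ell^{-4}.$$

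For the middle inequality, use $\omega=k^{-1/2}\ge1/n$ when $k\le n^2$, and $\omega=n/k\ge b_0$ otherwise. Thus $|\operatorname{Err}-1/2|\le C\ell^{-2}$. This is item 3, and it shows that the excess error is of constant order.

It remains to check that $\mathcal R\ge1$. If $k\le n^2$, then $\mathcal R\ge\varepsilon/(2\ell b_0^2)\ge1/(2\ell^3b_0)\ge1$. If $k>n^2$, then $\mathcal R\ge k^{3/2}/n^2\ge1$. This proves item 2. ∎

## Appendix C. Proof of Proposition 4.2

We use a dimension count in the spirit of Warmuth and Vishwanathan (2005). Condition on the mask, and let

$$V(Z)=\sum_{r=1}^m\operatorname{span}\{(z_i)_{S_r}:i\in[n]\}.$$

This space has dimension at most $mn$. It contains every solution of (3). Otherwise, projecting each summand of an optimal decomposition onto its corresponding span would preserve $Z\beta$ and reduce the cost.

Put $\chi_j(Z)=\sup_{0\ne\beta\in V(Z)}\beta_j^2/\|\beta\|^2$. These numbers are the diagonal entries of the orthogonal projection onto $V(Z)$, so $\sum_j\chi_j(Z)\le mn$. They are unchanged when $Z$ is multiplied on the left by an orthogonal matrix. Multiplying column $j$ by $x>0$ multiplies $\chi_j$ by at most $\max\{1,x^2\}$.

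Let $Z^0$ be a standard Gaussian matrix independent of $J$ and of the signal column $\zeta$. After an independent uniform left rotation, $Z$ has the law of $Z^0$ with column $J$ rescaled to length $\|\zeta\|$. The rescaling factor is at most $C$, except with probability $Ce^{-cn}$. Therefore

$$\mathbb E\chi_J(Z)\le C\,\mathbb E\chi_J(Z^0)+Ce^{-cn}\le C\frac{mn}{d}+Ce^{-cn}.\qquad∎$$
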